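# Asymptotic Normality of the MLE in Random Graph Hidden Markov Models Through the Percolation Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random graph hidden Markov models (RG-HMMs) describe networks that gain and lose edges in continuous time and are seen only through noisy snapshots. Zhu et al. (2021) obtained asymptotic normality of the maximum likelihood estimator (MLE) assuming stationarity and nonsingular information. They left open the period in which the network percolates. We settle that case for both the Erdős–Rényi and the product-rule process, with the number of snapshots proportional to the number of vertices $N$. The exact MLE is asymptotically normal and efficient. Its rates are $N^{1/2}$ for the dynamic parameters, $N^{3/2}$ for the type-I error rate and $N$ for the type-II error rate. The limiting information is nonsingular, is the same for the two processes, and differs from the complete-data information by a matrix of rank one. For fixed $N\ge4$ we also prove identifiability and nonsingularity, so that neither has to be assumed.

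*Keywords: Achlioptas process, local asymptotic normality, missing information, identifiability*

## 1 Introduction

During an epileptic seizure, the functional network of the brain can pass quickly from many small components to one giant component (Kramer et al. (2010)). Two standard models of such a transition are the Erdős–Rényi (ER) process and the product-rule (PR) process of Achlioptas et al. (2009). Viles et al. (2016) added edge deaths and observation errors to both. Zhu et al. (2021) developed the continuous-time version, the RG-HMM, and fitted it to seizure recordings by maximum likelihood.

Theorem 3.1 of Zhu et al. (2021) states that the MLE is asymptotically normal for a fixed vertex set and evenly spaced snapshots. It is derived from Bickel et al. (1998) under three assumptions: (C1) stationarity, (C2) smoothness of the stationary law, and (C3) nonsingularity of the limiting information. The proof also needs identifiability, for which the authors exhibit one symmetry of the model and assert that there is no other. When births dominate, the stationary law is concentrated on nearly complete graphs, so the theorem does not describe percolation. The authors pose the percolation period as an open problem in their discussion.

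For a fixed state space, Douc et al. (2004) remove stationarity, and Douc (2005) reduces nonsingularity to that of a finite block of observations. However, percolation takes a time of order $N$, so an asymptotic theory for it requires $N\to\infty$. The state space then grows, the minorization constants behind those results vanish, and the chain stays far from equilibrium. For large noisy networks, Chang et al. (2022) and MacDonald and Kolaczyk (2026) prove asymptotic normality of moment estimators, with edges that are static or evolve independently. Under the product rule, every transition depends on the component structure of the whole graph.

Our main result, Theorem 3.1 below, gives asymptotic normality and efficiency of the exact MLE during percolation. Theorem 3.2 returns to fixed $N$ and dispenses with stationarity, (C2) and (C3). Section 2 defines the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplement.

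## 2 Model Definition

### 2.1 Birth and Death Percolation Models

Identify a graph on $N$ vertices with its edge set, and put $n=\binom N2$. The hidden process $X(t)=(W(t),G(t))$ starts from $W(0)=1$ and a known graph $G(0)$. It jumps at the points $\tau_1<\tau_2<\cdots$ of a Poisson process of rate $\gamma$. Write $(w_r,g_r)$ for the state after $r$ transitions. The *sign* $w_r$ is 1 for a birth and 0 for a death, and
$$P(w_r=1\mid w_{r-1}=0)=p,\qquad P(w_r=0\mid w_{r-1}=1)=q,$$
except that a birth is forced at the empty graph and a death at the complete graph.

Transition $r$ changes one vertex pair $e_r$, drawn from a law $\mu^{w_r}_{g_{r-1}}$ on the *candidates*. These are the non-edges for a birth and the edges for a death.

- In the **ER process**, $\mu^w_g$ is uniform.
- In the **PR process**, the score of a pair $e=xy$ is the product of the sizes of the components of $x$ and $y$ in $g-e$. Two candidates are drawn uniformly. A birth takes the lower score and a death the higher, with ties broken by order of drawing.

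We draw the two candidates with replacement. Theorem 3.1 and its proof also hold without replacement. In every case, a subset $A$ of the candidate set $\mathcal C$ satisfies
$$|A|(|A|-1)/|\mathcal C|^2\le\mu^w_g(A)\le 2|A|/|\mathcal C|.\tag{1}$$

### 2.2 Noisy Snapshots

Take the spacing between snapshots as the unit of time. The data are $Y=(G^\star_1,\dots,G^\star_M)$. Given the hidden path, $G^\star_m$ is obtained from $G(m)$ by adding each non-edge with probability $\alpha$ and removing each edge with probability $\beta$, independently over pairs and times.

The parameter is $\Gamma=(p,q,\gamma,\alpha,\beta)$. It ranges over a compact set $\Theta\subset(0,1)^2\times(0,\infty)\times(0,\frac12)^2$, and its true value $\Gamma_0$ is interior. The MLE $\hat\Gamma$ is any measurable maximizer over $\Theta$ of the probability of $Y$ given $X(0)$. We write
$$\rho=1-p-q,\qquad \pi_1=p/(p+q),\qquad\pi_0=q/(p+q).$$

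## 3 MLE for RG-HMM

### 3.1 Complete-data and Missing Information

The laws $\mu^w_g$ do not involve $\Gamma$. Up to a term free of $\Gamma$, the log-likelihood of the hidden path on $[0,M]$ together with $Y$ is therefore
$$\begin{aligned}l^c(\Gamma)={}&R\log\gamma-\gamma M+n_{01}\log p+n_{00}\log(1-p)+n_{10}\log q+n_{11}\log(1-q)\\&+c_{01}\log\alpha+c_{00}\log(1-\alpha)+c_{10}\log\beta+c_{11}\log(1-\beta).\end{aligned}\tag{2}$$
Here $R$ counts transitions, $n_{ij}$ counts unforced transitions from sign $i$ to sign $j$, and $c_{ij}$ counts pair-times with true status $i$ and observed status $j$. At $\Gamma_0$, define
$$J=\operatorname{diag}\Big(\frac{\gamma\pi_0}{p(1-p)},\frac{\gamma\pi_1}{q(1-q)},\frac1\gamma\Big),\qquad a=\Big(\frac1{p(1-p)},\frac1{q(1-q)},0\Big)^{\!\top}.$$
Thus $J$ is the complete-data information on $(p,q,\gamma)$ per unit time.

Let $K$ be the number of switches of the sign from 0 to 1. We will show that, asymptotically, $K$ is the only part of the complete-data score that the snapshots fail to reveal. The loss is measured by the following *block experiment*, which involves no graph.

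Draw an initial sign from $(\pi_0,\pi_1)$. Run the Poisson process and the unforced sign chain on $(0,L]$, where $L$ is an integer. Attach to a birth at time $\tau$ a word of independent bits $y_1,\dots,y_L$, with mean $\alpha$ for $j<\tau$ and $1-\beta$ for $j\ge\tau$. For a death, exchange the two means. The observation $\mathcal B_L$ consists of the initial sign, the final sign, and the unordered multiset of (sign, word) pairs. With $K$ counted on $(0,L]$, put
$$v_L=L^{-1}E\operatorname{Var}(K\mid\mathcal B_L).$$

### 3.2 Asymptotic Properties During Percolation

At $\Gamma_0$, let
$$H_N=M|G(0)|+\tfrac12\gamma(\pi_1-\pi_0)M^2,\qquad \delta_N=\operatorname{diag}(M,M,M,nM,H_N)^{-1/2}.$$
Let $Z_N(u)$ be the likelihood ratio of $\Gamma_0+\delta_Nu$ to $\Gamma_0$, based on $Y$.

**Theorem 3.1.** *Consider the ER or the PR model. Assume (P1) that $N\to\infty$ with $M/N$ bounded away from 0 and $\infty$, (P2) that the squared degrees of $G(0)$ sum to $O(N)$, and (P3) that $p>q$ on $\Theta$. Then the following hold.*

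*(i) The limit $v=\lim_Lv_L$ exists and satisfies $0\le v-v_L\le C/L$. The matrix*
$$\mathcal I=\operatorname{diag}\Big(J-v\,aa^\top,\ \frac1{\alpha(1-\alpha)},\ \frac1{\beta(1-\beta)}\Big)$$
*is positive definite.*

*(ii) The normalized score $\Delta_N=\nabla\log Z_N(0)$ converges in law to $\mathcal N(0,\mathcal I)$. Uniformly for bounded $u$,*
$$\log Z_N(u)=u^\top\Delta_N-\tfrac12u^\top\mathcal Iu+o_P(1).$$

*(iii) With convergence of all moments,*
$$\delta_N^{-1}(\hat\Gamma-\Gamma_0)=\mathcal I^{-1}\Delta_N+o_P(1)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).$$

Condition (P2) allows the empty graph, and (P3) says that the network grows. Started from the empty graph, the ER process acquires its giant component near time $N/\{2\gamma(\pi_1-\pi_0)\}$. Condition (P1) allows observation to end before, at or after this time.

Parts (ii) and (iii) show that the MLE is regular and efficient in the sense of the Hájek–Le Cam convolution theorem. The estimators of $\gamma,\alpha,\beta$ are asymptotically as precise as if the hidden path were observed. For $(p,q)$ the loss is real, because $v\ge v_1>0$. Indeed, after an initial sign 1, the sequences $0011$ and $0101$ can give the same $\mathcal B_1$ but have different $K$.

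The proof occupies Sections S1–S6 of the Supplement. We recover almost all transitions up to independent timing errors, which gives tests at the right rates. We then show that one transition usually changes the PR selection law very little. Finally, two independent draws from the posterior of the hidden path meet often, and this yields a conditional central limit theorem for $K$.

### 3.3 Asymptotic Properties for a Fixed Vertex Set

**Theorem 3.2.** *Fix $N\ge4$ and consider the ER or the PR model. The stationary law of $(|G^\star_1|,\dots,|G^\star_4|)$ is an injective function of $\Gamma$, with injective differential. Conditions (C2) and (C3) hold at every $\Gamma_0$. From any $G(0)$, as $M\to\infty$, the MLE is strongly consistent and*
$$M^{1/2}(\hat\Gamma-\Gamma_0)\xrightarrow d\mathcal N(0,\mathcal L_0^{-1}),$$
*where $\mathcal L_0$ is the limiting stationary information per snapshot.*

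The proof is in Section S7. Identifiability and nonsingularity are the new parts. The passage from them to the limit law is due to Douc et al. (2004).

## 4 Discussion

The ER and PR processes percolate very differently, yet their MLEs have the same limiting covariance. The snapshots reveal which pairs changed, and what remains uncertain is the order of nearby changes. Asymptotically, neither selection rule carries information about that order.

Both theorems concern the exact MLE over a compact set, with evenly spaced snapshots. They do not control the error of the particle EM algorithm of Zhu et al. (2021). We give no rate for the normal approximation, and the case $p\le q$ with growing $N$ is not covered.

# Supplement

In Sections S1–S6, conditions (P1)–(P3) hold and $N$ is large. Fix a compact neighborhood $\Theta'$ of $\Theta$ that obeys the same constraints. Constants $c,C>0$ may change from line to line and depend on neither $N$ nor $\Gamma\in\Theta'$. Put $h=\lceil\log^2N\rceil$.

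An event is *negligible* if its probability is $O(N^{-k})$ for every $k$, uniformly on $\Theta'$. Each moment of the counts and scores below is bounded by a power of $N$, so negligible events can be ignored in their moment bounds.

## S1 The Hidden Path

Extend the Poisson process to $\mathbb R$, and put $m_r=\lceil\tau_r\rceil$. Give each point an independent uniform mark $U_r$. Generate an unforced sign as $1\{U_r\le p\}$ after sign 0 and as $1\{U_r\le1-q\}$ after sign 1. With probability $1-|\rho|$ the result does not depend on the previous sign, and we call such a mark a *reset*. The recursion without forcing therefore has a unique two-sided solution $\tilde w_r$, which is stationary.

A transition in $(0,M]$ is *exceptional* if one of the following holds:

- $w_r\ne\tilde w_r$;
- $m_r$ is within $20h$ of 0 or $M$;
- another transition $r'$ changes the same pair and $|m_r-m_{r'}|\le20h$.

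Otherwise it is *regular*.

**Lemma 1.** *Fix $C_0$. Outside a negligible event:*

*(a) each subinterval of $[-M,2M]$ of length $\ell\ge h$ contains between $c\ell$ and $C\ell$ points;*

*(b) $cr\le|g_r|\le CN$ for $h\le r\le C_0N$;*

*(c) at most $Ch^2$ transitions are exceptional.*

*Proof.* Part (a) follows from Poisson tail bounds. The upper bound in (b) is deterministic and excludes the complete graph. For $\sigma_r=2w_r-1$ we then have $E[\sigma_r\mid\text{past}]\ge p-q+\rho\sigma_{r-1}$, with equality at unforced steps. Hence $(p+q)\sum_{i\le r}\sigma_i$ is at least $r(p-q)-2$ plus a martingale with bounded increments. Azuma's inequality gives (b).

By (b), only the first $h$ steps can be forced. Outside a negligible event a reset occurs in the next $h$ steps, after which $w_r=\tilde w_r$.

Call $r$ a repeat if $e_r$ is one of the preceding $Ch$ changed pairs. As long as (b) holds, (1) bounds the conditional probability of a repeat by $Ch/r$. These bounds sum to at most $Ch\log N\le h^2$. The exponential moment bound for adapted indicators shows that there are at most $Ch^2$ repeats, outside a negligible event. By (a), a transition that is exceptional for the third reason is a repeat, or else the next transition of its pair is. This proves (c). ∎

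## S2 Recovering the Transitions

Partition $\{1,\dots,M\}$ into consecutive blocks with lengths in $[h,2h]$. For each pair $e$, assign to each block the majority value of $G^\star_m(e)$ on it, with ties set to 0. Precede these values by $G(0)(e)$. Whenever two consecutive values differ, *report* a birth or death of $e$ accordingly.

Let $b$ be the first index of the later block. The time of the report is the smallest $j$ in $[b-3h,b+3h]\cap[1,M]$ that minimizes, on this window, the Hamming distance between the record of $e$ and the step sequence switching at $j$ in the reported direction. Let $\hat G(m)$ be $G(0)$ with a pair toggled for each of its reports with time at most $m$.

For a regular transition $r$, let $\epsilon_i$ indicate an observation error at pair $e_r$ and time $m_r+i$. Let $\zeta_r$ be the smallest minimizer over $|j|\le h$ of
$$\sum_{\min(j,0)\le i<\max(j,0)}(1-2\epsilon_i).\tag{3}$$
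This is the two-sided random walk of change-point estimation (Hinkley (1970)).

Distinct regular transitions use disjoint errors. Given the hidden path and the marked Poisson process, the $\zeta_r$ are thus independent. Their laws $\nu_{w_r}$ depend only on the sign and on $\alpha,\beta,h$. Hoeffding's inequality gives $\nu_w(j)\le e^{-c|j|}$.

**Lemma 2.** *Outside a negligible event:*

*(a) each regular transition produces one report, with its sign and with time $m_r+\zeta_r$; there are at most $Ch^2$ other reports, each within $5h$ of the index $m_r$ of an exceptional transition;*

*(b) if $e$ has no exceptional transition with $|m_r-m|\le5h$, then $e\in\hat G(m)\triangle G(m)$ if and only if $e$ has a regular transition for which exactly one of $m_r$ and $m_r+\zeta_r$ is at most $m$;*

*(c) $\sum_m|\hat G(m)\triangle G(m)|\le CN$.*

*Proof.* By Hoeffding's inequality and a union bound, we may assume that for every pair, every run of at least $h$ consecutive entries has fewer than half errors. A block on which $e$ is constant then gets the correct value. So each report has a transition of $e$ with $m_r$ in one of its two blocks, and $|b-m_r|\le2h$. A transition accounts for at most two reports, and a regular transition for exactly one.

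For a regular transition, the search window contains $[m_r-h,m_r+h]$ and no other transition of $e$. The Hamming distance at $m_r+j$, minus that at $m_r$, equals (3). This is positive for $|j|\ge h$, which proves (a).

Suppose that $e$ has no transition with $|m_r-m|\le5h$. Its reports with time at most $m$ are then those with $b\le m$. So $\hat G(m)(e)$ is the value of the block containing $m$, which is correct. If $e$ has a regular transition with $|m_r-m|\le5h$, apply this fact at time $m_r-6h$. From then until $m_r+5h$, the pair has only that transition and its report. This proves (b).

The sum in (c) is consequently at most $\sum_r|\zeta_r|+Ch^3$, and a Chernoff bound finishes the proof. ∎

Give every Poisson point that is not a regular transition a fresh displacement $\zeta_r\sim\nu_{\tilde w_r}$. We call $(\tau_r,\tilde w_r,\zeta_r)_{r\in\mathbb Z}$ the *ideal process*, and $m_r+\zeta_r$ the displaced index of point $r$. This process is stationary under integer shifts, and its law does not involve the graph.

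**Lemma 3.** *Let $f_m$ be a fixed function of the ideal process shifted by $m$. Suppose it depends only on the points for which the interval between $m_r$ and $m_r+\zeta_r$ comes within a fixed distance of $m$, and is bounded by a polynomial in their number. Then for all $k\ge2$ and $\ell\ge1$,*
$$\Big\|\sum_{m=1}^\ell(f_m-Ef_m)\Big\|_k\le C_k\sqrt\ell.$$
*The same holds for any displacement laws with uniformly exponential tails.*

*Proof.* We use a standard projection argument (cf. Wu (2005)). Realize the process by giving each point the mark $U_r$ and one independent displacement for each sign. The marked configurations $\omega_m$ in the intervals $(m-1,m]$ are i.i.d., and $f_0$ has bounded moments of all orders.

Resample the $\omega_m$ with $|m|>j$. This changes $f_0$ only if there is no reset in $(-j,-j/2)$, or if a point beyond distance $j/2$ is relevant in one of the two configurations. These events have probability at most $Ce^{-cj}$.

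Put $f_{m,j}=E[f_m\mid\omega_{m-j},\dots,\omega_{m+j}]$ and $f_{m,-1}=Ef_m$. Hölder's inequality gives $\|f_{m,j}-f_{m,j-1}\|_k\le C_ke^{-c_kj}$. For each $j$, these centered differences split into $2j+1$ sequences of independent variables. Apply the Marcinkiewicz–Zygmund inequality to each sequence and sum over $j$. ∎

## S3 Tests at the Correct Rates

Write $P_u$ for the law at $\Gamma_u=\Gamma_0+\delta_Nu$.

**Lemma 4.** *There are events $A_s$, $s\ge1$, determined by $Y$, such that for every $k$,*
$$P_0(A_s^c)\le C_ks^{-k},\qquad P_u(A_s)\le C_k|u|^{-k}\quad\text{if }|u|\ge Cs\text{ and }\Gamma_u\in\Theta'.$$

*Proof.* Let $\hat B$ and $\hat D$ count the reported births and deaths. Let $\hat Q$ count ordered pairs of distinct reported births whose times differ by at most $L_0$, an integer fixed below. Let $\tilde\alpha,\tilde\beta$ be the empirical error rates computed as if $\hat G$ were the true graph, with $0/0=0$. Put
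$$T=(\hat B/M,\hat D/M,\hat Q/M,\tilde\alpha,\tilde\beta),\qquad t(\Gamma)=(\lambda_1,\lambda_0,\chi,\alpha,\beta).$$
Here $\lambda_w=\gamma\pi_w$, and $\chi$ is the mean number per unit time of the corresponding pairs in the ideal process. We claim that under every $\Gamma\in\Theta'$,
$$\|\delta_N^{-1}(T-t(\Gamma))\|_k\le C_k.\tag{4}$$

By Lemmas 1 and 2, the three counts differ from their ideal versions by $O(h^4)$, and Lemma 3 applies to the latter. If the error rates are computed from $G$, they are conditionally binomial proportions, with denominators of order $N^3$ and $N^2$. Replacing $G$ by $\hat G$ changes numerators and denominators by $O(N)$. This proves (4).

Between two Poisson points at distance $|x|$ lie a Poisson$(\gamma|x|)$ number $j$ of other points. Given $j$, both are births with probability $\pi_1(\pi_1+\pi_0\rho^{j+1})$. Therefore
$$\chi=\lambda_1^2(2L_0+1)+\lambda_1\lambda_0\int_{\mathbb R}\rho\,e^{-(\lambda_0+\lambda_1)(1-\rho)|x|}\kappa(x)\,dx,\tag{5}$$
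where, for independent $\zeta,\zeta'\sim\nu_1$,
$$\kappa(x)=\int_0^1P\big(|\lceil y+x\rceil-1+\zeta'-\zeta|\le L_0\big)\,dy.$$
We used $\int\kappa=2L_0+1$. Also $0\le\kappa\le1$, and $\kappa\to1$ locally uniformly as $L_0\to\infty$, uniformly in $N$.

Freeze $\kappa$ at its value under $\Gamma_0$. As $L_0\to\infty$, the $\rho$-derivative of (5) tends to $2\lambda_1\lambda_0/\{(\lambda_0+\lambda_1)(1-\rho)^2\}$. The convergence is uniform on a compact box of values $(\lambda_1,\lambda_0,\rho)$ containing the image of $\Theta'$. Fix $L_0$ so that the derivative is at least $c$ on this box. With $\kappa$ frozen, $(p,q,\gamma)$ is then a Lipschitz function of $(\lambda_1,\lambda_0,\chi)$.

A displacement depends on $2h$ error bits. Unfreezing $\kappa$ therefore changes (5) by at most $Ch(|\alpha-\alpha_0|+|\beta-\beta_0|)\le Ch|u|/N$. Since $h\sqrt M/N\to0$,
$$|\delta_N^{-1}(t(\Gamma_u)-t(\Gamma_0))|\ge c|u|.$$
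Take $A_s=\{|\delta_N^{-1}(T-t(\Gamma_0))|\le s\}$, and apply (4) and Markov's inequality. ∎

## S4 Stability of the Selection Rule

In this section and the next, the parameter is $\Gamma_0$. Put $d_r=\sum_w\|\mu^w_{g_r}-\mu^w_{g_{r-1}}\|_{TV}$, with $d_r=2$ if either graph is empty.

**Lemma 5.** *For both processes and every $C_0>0$, we have $N^{-1}\sum_{r\le C_0N}Ed_r\to0$.*

*Proof.* For ER this follows from Lemma 1(b). For PR we approximate the rule by one that treats all components with more than $k$ vertices alike.

Write $\langle F\rangle$ for the average of $EF(g_r)$ over $0\le r\le C_0N$. Let $k$ range over powers of two. Say that $F_k\ge0$ is *small on average* if $\lim_k\limsup_N\langle F_k\rangle=0$. By Lemma 1(b), if the size of a set of edges divided by $N$ is small on average, so is its size divided by $|g|$ (with $0/0=0$).

*Step 1: few bridges separate two large sets.* A bridge has two *sides*, the components of its endpoints after its removal. There are at most $2N$ sides. A bridge is *$k$-balanced* if both sides have more than $k$ vertices. Let $Nb_k$ be the number of such bridges. Let $\Psi_k$ be the number of sides of size at most $k$, and $Ns_k$ the sum of their sizes. Summing a geometric series for each side gives
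$$\sum_k s_k/k\le4.\tag{6}$$

A birth can affect a side only if the new edge meets it. By (1), a birth thus lowers $\Psi_k$ by at most $Cs_k$ in expectation. A death lowers $\Psi_k$ by at most 2, because the other bridges survive and their sides do not grow. We show that deaths create many small sides when $b_k$ is large.

Contract the components left after removing all $k$-balanced bridges, and discard isolated nodes. This gives a forest whose edges are these bridges. Weight each node by its number of vertices. Every leaf has weight above $k$, so there are at most $N/k$ leaves. The forest therefore splits into at most $2N/k$ paths whose interior nodes have degree two.

Walk along each path, and cut it at an interior node whenever the interior weight accumulated since the last cut exceeds $k$. This makes at most $N/k$ cuts, so the bridges fall into at most $3N/k$ groups. Two bridges in one group enclose at most $k$ vertices. Deleting a bridge thus gives every other bridge in its group a new side of size at most $k$.

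At least $Nb_k/2$ of the bridges lie in groups of size at least $kb_k/6$. By (1) and $|g|\le CN$, the next transition deletes one of them with probability at least $cb_k^2-C/N$. Hence, for $k\le N$,
$$E[\Psi_k(g_{r+1})-\Psi_k(g_r)\mid\text{past}]\ge ck\,b_k^3-C-Cs_k.$$
Sum over $r$ and use $0\le\Psi_k\le2N$ to obtain $\langle b_k^3\rangle\le C(1+\langle s_k\rangle)/k$. Now sum over $k=2,\dots,2^j$. Since $b_k$ decreases in $k$, (6) gives $\langle b_{2^j}^3\rangle\le C/j$. So $b_k$ is small on average.

*Step 2: there is essentially at most one large component.* We count large components, as Riordan and Warnke (2012) do for processes without deaths. Call a component large if it has more than $k$ vertices, and let $\Phi_k\le N/k$ be their number. Let $nz_k$ be the number of pairs joining distinct large components. Let $Ny_k$ be the number of vertices in components with size in $(k/2,k]$.

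The count $\Phi_k$ can rise, by one, only if a birth meets one of these $Ny_k$ vertices or a $k$-balanced bridge is deleted. It falls when two large components are joined. By (1), its drift is at most $Cy_k+2Nb_k/|g|-cz_k^2+C/n$. Summing over $r$ gives
$$\langle z_k^2\rangle\le C\big(1/k+\langle y_k\rangle+\langle Nb_k/|g|\rangle\big)+o(1).$$
Average over $k=2,\dots,2^j$. Since $\sum_ky_k\le1$ and $z_k$ decreases in $k$, it follows that $z_k$ is small on average.

Choose a largest component, and call it the *giant* if its size $H$ exceeds $3k^2$. Call a vertex *bad* if it lies in a large component that is not the giant. If $x$ vertices lie in large components other than the largest, at least $x^2/2$ pairs join distinct large components. So at most $N\sqrt{z_k}+3k^2$ vertices are bad.

Each birth meets a given vertex with probability at most $C/N$. By (P2), therefore, $E\sum_x\deg_{g_r}(x)^2\le CN$. Call a candidate bad if it meets a bad vertex or is a $k$-balanced bridge. Step 1 and the Cauchy–Schwarz inequality now show that the proportion of bad candidates is small on average, for births and for deaths.

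*Step 3: truncation.* Define $\mu^{w,k}_g$ by the product rule with every component size above $k$ replaced by $k^2+1$. The true score of a candidate that is not bad is $ij$, $iH$ or $H^2$ for a birth, and $ij$, $i(H-i)$ or $H^2$ for a death, where $i,j\le k$. Since $H>3k^2$, truncation preserves the order of these scores, including ties. Hence $\|\mu^w_g-\mu^{w,k}_g\|_{TV}$ is small on average.

Now compare $g$ with $g+xy$. The truncated score of a non-edge changes only if it meets a component of size at most $k$ containing $x$ or $y$. There are at most $2kN$ such pairs.

The truncated score of an edge $e$ changes only if it meets a component of $g-e$ of size at most $k$ containing $x$ or $y$. If the component of $x$ in $g$ is not large, it has at most $k^2$ edges. If it is large, it contains a tree with $k$ edges through $x$, and deleting any edge outside this tree leaves $x$ in a large component. The same holds for $y$, so at most $2k^2$ edges are affected.

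Coupling the candidates shows that the truncated laws at $g$ and $g+xy$ differ by at most $Ck/N+Ck^2/|g|$ in total variation. By Lemma 1(b), the average of this distance tends to zero for fixed $k$. Let $N\to\infty$ and then $k\to\infty$. ∎

## S5 A Conditional Central Limit Theorem

Let $S=\delta_N\nabla l^c(\Gamma_0)$, with coordinates $S_p,\dots,S_\beta$. For fixed $L$, let $\mathcal F_L$ be generated by $Y$ and the states $X(iL)$ with $iL\le M$.

**Lemma 6.** *(a) $E\operatorname{Var}(S_\alpha\mid Y)+E\operatorname{Var}(S_\beta\mid Y)\to0$.*

*(b) $\limsup_NM^{-1}E\big(E[K\mid\mathcal F_L]-E[K\mid Y]\big)^2\le C/L$, with $C$ independent of $L$.*

*Proof. Step 1: swapping.* We use the exchange of two independent copies known from disagreement percolation (van den Berg (1993)). Let $X'$ be a conditionally independent copy of $X$ given $Y$. The integer times with $X(m)=X'(m)$ are *meeting times*. They include 0 and cut $(0,M]$ into *segments*.

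Given $Y$, the law of $X$ is proportional to a product with one factor for each interval $[m-1,m]$. Exchanging $X$ and $X'$ on segments chosen as a function of the meeting times therefore preserves both the joint law and the meeting times.

Let $F$ be a sum of terms, each depending on $Y$ and on the path in one such interval. Let $\xi_j$ be the contribution of segment $j$ to $F(X)-F(X')$. Exchanging that segment changes the sign of $\xi_j$ alone. For every set $\mathcal S$ of segments determined by the meeting times, it follows that
$$E\Big(\sum_{j\in\mathcal S}\xi_j\Big)^2=E\sum_{j\in\mathcal S}\xi_j^2.\tag{7}$$

*Step 2: times at which the state can be guessed.* Add to the time of each report of sign $w$ an independent variable with law $\nu_{1-w}$. Let $Y^+$ consist of $Y$ and these variables. Displace the ideal points further in the same way. For regular transitions, on the event of Lemma 2, use the variables of their reports, and otherwise use fresh ones.

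Write $\check m_r$ for the resulting index of point $r$. The total displacements $\check m_r-m_r$ are i.i.d. with law $\nu=\nu_0*\nu_1$, whatever the signs. So the pairs $(m_r,\check m_r)$ form a Poisson process on $\mathbb Z^2$ with intensity $\gamma\nu(j-i)$ at $(i,j)$.

For an integer $k$, make two definitions.

- The index $m$ is *flagged* if exactly one point has $\check m_r\in[m-3k,m+k]$, and that point has $\check m_r=m-k$.
- The index $m$ is *spoiled* if, for some point with $|\check m_r-m_r|\ge k$, the interval between $m_r$ and $\check m_r$ meets $[m-2k,m]$.

An index is flagged with probability $f=\gamma e^{-\gamma(4k+1)}$. By the independence properties of the Poisson process,
$$P(\text{spoiled}\mid\text{flagged})\le\sum_{|j|\ge k}\nu(j)\{1+\gamma(2k+1+|j|)\}.$$
Fix $k$, independently of $N$, so that this is at most $1/8$.

Suppose that $m$ is flagged and not spoiled. Then the distinguished point has $m-2k<m_r<m$. Every other point has either $\check m_r<m-3k$ and $m_r<m-2k$, or $\check m_r>m+k$ and $m_r>m$. Thus the distinguished point is the last one before time $m$, and no point is displaced across $m$.

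Call an index *tainted* if it is within $10h$ of 0, of $M$, or of an exceptional $m_r$. There are at most $Ch^3$ tainted indices. Within distance $h$ of an untainted index, the displaced reports coincide with the displaced ideal points. So at an untainted $m$ the flag can be read from $Y^+$. If such an $m$ is flagged and unspoiled, Lemma 2 shows that $X(m)$ equals a guess computed from $Y^+$. The guess consists of the sign of the distinguished report, and $G(0)$ toggled by all reports with displaced time at most $m$.

*Step 3: the segments are short.* Realize $X'$ by copying the whole construction conditionally independently given $Y^+$. The added variables carry no information about $X$ beyond $Y$, so this agrees with Step 1.

Call an interval of $\ell$ indices *good* if at least $3f\ell/4$ of them are flagged, at most $f\ell/4$ are both flagged and spoiled, and at most $2\gamma\ell$ points have $m_r$ in it. By Lemma 3, it fails to be good with probability at most $C_j\ell^{-j}$, for every $j$. Suppose an interval is good and untainted for both copies. Their flags then agree, and some flagged index is unspoiled in both. That index is a meeting time.

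Let $\ell_m$ be the least positive integer such that $(m-\ell,m]$ and $(m,m+\ell]$ are good for both copies, for all $\ell\ge\ell_m$. All moments of $\ell_m$ are bounded. Outside a negligible event, $\ell_m\le N^{1/20}$ for all $0\le m\le M$.

All but $Ch^3N^{1/20}$ indices $m$ are farther than $N^{1/20}$ from the tainted indices of both copies. Each such $m$ has meeting times in $(m-\ell_m,m]$ and in $(m,m+\ell_m]$. Consequently every segment has length at most $N^{1/10}$. By Lemma 1(a), it contains at most $CN^{1/10}$ transitions of each copy.

*Step 4: conclusion.* Take for $F$ the unnormalized score of $\alpha$ or $\beta$. Then $|\xi_j|\le C\sum_m|G(m)\triangle G'(m)|\le CN^{1/5}$, where the sum runs over segment $j$. By (7), $2E\operatorname{Var}(F\mid Y)\le CN^{7/5}=o(N^2)$. This proves (a).

For (b), take $F=K$. Let $\mathcal S$ be the set of segments containing a multiple of $L$ at which the copies differ. Exchanging all other segments leaves both copies unchanged at the multiples of $L$. Given $Y$ and these states, the total contribution of the other segments thus has mean zero. Jensen's inequality and (7) give
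$$2E\operatorname{Var}\big(E[K\mid\mathcal F_L]\,\big|\,Y\big)\le E\sum_{j\in\mathcal S}\xi_j^2\le C\sum_{iL\le M}E\ell_{iL}^2+Ch^3N^{1/20}N^{1/5}.$$
The right side is at most $CM/L+o(M)$. ∎

**Lemma 7.** *The limit $v=\lim v_L$ exists, with $0\le v-v_L\le C/L$. The conditional law given $Y$ of*
$$\bar K=M^{-1/2}(K-E[K\mid Y])$$
*converges in probability to $\mathcal N(0,v)$, in the bounded Lipschitz metric.*

*Proof.* Fix $L$. Let $K_i$ count the switches in the block $((i-1)L,iL]$. Let $O_i$ consist of the states at its two ends and the snapshots within it. A final incomplete block contributes $O(1)$ in $L^2$ and may be ignored. Given $\mathcal F_L$, the $K_i$ are independent, with variances $V_i=\operatorname{Var}(K_i\mid O_i)$. We first show that
$$M^{-1}\sum_iV_i\to v_L\quad\text{in }L^1.\tag{8}$$

Condition on the past up to the start of block $i$, and let $(w,g)$ be the state there. By Lemma 1, we have $\sqrt N\le|g|\le CN$ for all but a vanishing expected fraction of the blocks. For such $g$, build a surrogate block as follows. Run the block experiment from sign $w$, and attach to each point of sign $w'$ an independent pair drawn from $\mu^{w'}_g$. If the pairs are distinct, toggle them, use the words as their records, and give all other pairs independent noisy records. This defines a surrogate observation $O^*$ of the same form as $O_i$. If the pairs are not distinct, let $O^*=\mathcal B_L$.

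The observation $O^*$ determines $\mathcal B_L$. Given $\mathcal B_L$, it is independent of the surrogate switch count $K^*$. Hence
$$E\operatorname{Var}(K^*\mid O^*)=Lv_L(w),$$
where $v_L(w)$ is defined like $v_L$ with initial sign $w$.

Couple the true and surrogate blocks by using the same Poisson points and marks, and coupling each choice of pair maximally. If no step is forced and the pairs agree and are distinct, use the same noise as well. Forced steps and repeated surrogate pairs have probability $o(1)$. A given choice differs with conditional probability at most the sum of the earlier $d_r$ in the block. If $R_i$ counts the points of the block, the failure probability is therefore at most
$$A\,E\Big[\sum_{r\text{ in block }i}d_r\,\Big|\,\text{past}\Big]+E[R_i;R_i>A]+o(1)$$
for every $A$. By Lemma 5, its expected average over blocks tends to zero.

An expected conditional variance is an infimum of mean squared prediction errors. For a variable in $[0,A]$, it thus changes by at most $A^2$ times the total variation distance between the joint laws. Both $K_i$ and $K^*$ are bounded by the Poisson variable $R_i$, so truncating them at $A$ has an effect that vanishes uniformly as $A\to\infty$. It follows that the average over $i$ of
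$$\big|E[V_i\mid\text{past}]-Lv_L(W((i-1)L))\big|$$
tends to zero in $L^1$. The variables $V_i-E[V_i\mid\text{past}]$ are martingale differences with bounded variance. After the first $O(h)$ time units, $W$ agrees with the stationary ergodic sign process, outside a negligible event. This proves (8).

The fourth moments of the $K_i$ are bounded. By Lyapunov's theorem and (8), the law of $M^{-1/2}(K-E[K\mid\mathcal F_L])$ given $\mathcal F_L$ tends in probability to $\mathcal N(0,v_L)$. By convexity of the bounded Lipschitz metric, the same holds given $Y$.

The variance decomposition, (8) and Lemma 6(b) show that every limit point of $M^{-1}E\operatorname{Var}(K\mid Y)$ lies in $[v_L,v_L+C/L]$, for every $L$. There is thus a single limit $v$, with the stated bounds. Finally, $\bar K$ differs from $M^{-1/2}(K-E[K\mid\mathcal F_L])$ by at most $(C/L)^{1/2}+o(1)$ in $L^2$. Let $N\to\infty$ and then $L\to\infty$. ∎

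## S6 Proof of Theorem 3.1

We pass from complete to observed data in the spirit of Le Cam and Yang (1988). We then control the likelihood ratio as a random field, following the method of Ibragimov and Has'minskii (1981).

*Step 1: complete data.* The score $S_\gamma$ is a centered and scaled Poisson variable. Given the transition times, $S_p$ and $S_q$ are scaled orthogonal martingales with bounded increments. Given the hidden path, $S_\alpha$ and $S_\beta$ are independent centered and scaled binomial variables. Moreover, in probability,
$$(n_{w0}+n_{w1})/M\to\gamma\pi_w,\qquad\sum_m|G(m)|/H_N\to1.$$
Applying the corresponding central limit theorems in turn gives $S\xrightarrow d\mathcal N(0,\mathcal J)$, where $\mathcal J$ is $\mathcal I$ with $v$ replaced by 0. Taylor expansion of (2) gives
$$\Lambda(u):=l^c(\Gamma_u)-l^c(\Gamma_0)=u^\top S-\tfrac12u^\top\mathcal Ju+o_P(1).$$
The same description of the scores and Burkholder's inequality give
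$$\sup_{\Gamma\in\Theta'}E_\Gamma|\delta_N\nabla l^c(\Gamma)|^{12}\le C.\tag{9}$$

*Step 2: observed data.* We have $\Delta_N=E[S\mid Y]$ and $Z_N(u)=E[e^{\Lambda(u)}\mid Y]$. By Lemmas 1 and 2, up to errors $O(h^2)$ and outside a negligible event,
$$n_{01}=n_{10}=K,\qquad n_{00}=\hat D-K,\qquad n_{11}=\hat B-K,\qquad R=\hat B+\hat D.$$
Insert these in the score and use Lemma 6(a). With $\bar a=(a^\top,0,0)^\top$,
$$S=\Delta_N+\bar a\bar K+o_{L^2}(1).$$
Lemma 7 now gives $Ee^{it^\top S}=e^{-v(t^\top\bar a)^2/2}Ee^{it^\top\Delta_N}+o(1)$. Hence $\mathcal I=\mathcal J-v\bar a\bar a^\top$ is positive semidefinite and $\Delta_N\xrightarrow d\mathcal N(0,\mathcal I)$.

The variables $e^{\Lambda(u)}$ are positive, have mean one, and converge in law to a variable of mean one. They are therefore uniformly integrable. So $Z_N(u)$ is approximated in $L^1$ by $E[e^{\Lambda(u)}\wedge A\mid Y]$ as $A\to\infty$, uniformly in $N$. Since $x\mapsto e^x\wedge A$ is bounded and Lipschitz, Lemma 7 allows us to replace $\bar K$ in this conditional expectation by an independent $\mathcal N(0,v)$ variable. Letting $A\to\infty$ and using tightness of $\Delta_N$, we obtain
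$$Z_N(u)=\exp\big(u^\top\Delta_N-\tfrac12u^\top\mathcal Iu\big)+o_P(1).\tag{10}$$

*Step 3: nonsingularity.* Suppose that $\mathcal Iu=0$ with $u\neq0$. For every $t$, (10) gives $Z_N(tu)\to1$ in probability, and hence in $L^1$ because its mean is one. Then $P_{tu}(A_s)-P_0(A_s)\to0$. This contradicts Lemma 4 when $s$ and then $t$ are chosen large. Together with Lemma 7, this proves (i).

*Step 4: the maximizer.* Put $\psi=Z_N^{1/6}$. The observed score is the conditional mean of the complete score. For any event $A$ determined by $Y$, (9) and the Cauchy–Schwarz inequality thus give
$$E_0\big[1_A(\psi(u)^6+|\nabla\psi(u)|^6)\big]=E_u\big[1_A(1+6^{-6}|\nabla\log Z_N(u)|^6)\big]\le CP_u(A)^{1/2}.$$
On a unit cube $Q\subset\mathbb R^5$, Morrey's inequality bounds the Hölder norm of exponent $1/6$ by the $W^{1,6}$ norm. If $\Gamma_u\in\Theta'$ throughout $Q$, it follows that
$$E_0\big[1_A\|\psi\|^6_{C^{0,1/6}(Q)}\big]\le C\sup_{u\in Q}P_u(A)^{1/2}.\tag{11}$$
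Taking for $A$ the whole space gives stochastic equicontinuity. So (10) holds locally uniformly, which proves (ii).

Let $\hat u=\delta_N^{-1}(\hat\Gamma-\Gamma_0)$. Take $A=A_s$ in (11), and sum over the lattice cubes that meet $\{u:\Gamma_u\in\Theta,\ |u|\ge C's\}$, with $C'$ large. Since $Z_N(\hat u)\ge1$, Lemma 4 gives
$$P_0(|\hat u|\ge C's)\le C_k(s^{-k}+s^{5-k/2})\qquad(k>10).$$
Thus all moments of $\hat u$ are bounded. The point $\mathcal I^{-1}\Delta_N$ is admissible with probability tending to one, because $\Gamma_0$ is interior. Comparing the expansion in (ii) at this point and at $\hat u$ gives $\hat u=\mathcal I^{-1}\Delta_N+o_P(1)$. This proves (iii). ∎

## S7 Proof of Theorem 3.2

Notation introduced here is local to this section. For either rule, the sign and the edge count $k_r=|g_r|$ form a Markov chain. The law of $|G^\star_m|$ given the hidden path depends only on $|G(m)|$.

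Put $s=(1-q)/(1-p)$. Then $(s,\rho)$ are smooth coordinates for $(p,q)$, since $1-p=(1+\rho)/(1+s)$. The balance equations show that the states with (sign, count) equal to $(0,k)$ and $(1,k+1)$ both have stationary mass proportional to $s^k$, for $0\le k<n$. We recover the parameters in turn from the stationary law.

*Step 1: one snapshot determines $(\alpha,\beta,s)$.* Let $A(z)=1-\alpha+\alpha z$ and $B(z)=\beta+(1-\beta)z$. The generating function of $|G^\star_1|$ is proportional to
$$(A+B)\sum_{k=0}^{n-1}A^{n-1-k}(sB)^k=(A+B)\prod_{\omega^n=1,\ \omega\ne1}(A-\omega sB).$$
Its nonreal zeros are simple. They are the preimages of the nonreal $n$th roots of unity under $\phi=A/(sB)$. This is a real Möbius map with negative determinant, because $\alpha+\beta<1$.

Suppose that another parameter, with map $\phi'$, gives the same law. Then $\phi'\circ\phi^{-1}$ is an orientation-preserving isometry of the hyperbolic upper half-plane, and it permutes the $n$th roots of unity there. These roots lie on one geodesic, and there are at least two of them because $n\ge6$. The isometry must fix or exchange the two extreme roots. It is therefore the identity or the half-turn about their midpoint $e^{i\vartheta}$, namely
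$$x\mapsto(x\cos\vartheta-1)/(x-\cos\vartheta).$$
The extreme arguments are $2\pi/n$ and at least $\pi-2\pi/n$, so $\cos\vartheta\le0$. The half-turn thus sends positive numbers to negative ones. But $\phi(1)=1/s$ and $\phi'(1)$ are both positive. Hence $\phi'=\phi$. The zero, the pole and the value at 1 of $\phi$ give $\alpha$, $\beta$ and $s$.

Suppose next that the law has zero derivative in some parameter direction. Then so do its simple zeros, and the derivative of $\phi$ in that direction vanishes at four or more points. This derivative is a polynomial of degree at most two divided by $B^2$, so it vanishes identically. Hence $\alpha,\beta,s$ have zero derivative.

*Step 2: two snapshots determine $\gamma$.* The emission matrix for edge counts is invertible, because its rows have the linearly independent generating functions $A^{n-k}B^k$. We can therefore recover, smoothly, the law of $(|G(0)|,|G(m)|)$ for $m=1,2,3$. Each transition changes the parity of the count, so
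$$E(-1)^{|G(0)|+|G(1)|}=e^{-2\gamma}.$$

*Step 3: four snapshots determine $\rho$.* Let $T$ be the kernel of the walk on $\{0,\dots,n\}$ that steps up with probability $s/(1+s)$, steps down otherwise, and is reflected at the ends. Checking the two signs and the two ends gives, for every $f$,
$$E[f(k_{r+1})\mid\text{past}]=(1+\rho)Tf(k_r)-\rho f(k_{r-1}).$$
The tridiagonal matrix $T$ has $n+1$ distinct real eigenvalues, symmetric about zero. Choose an eigenvalue $\eta\in(0,1)$ and an eigenfunction $f$ with $Ef(k_0)^2=1$. Locally, both are smooth functions of $s$ alone.

In stationarity, $(k_0,k_1)$ is distributed as a stationary step of $T$. So $c_r=Ef(k_0)f(k_r)$ satisfies
$$c_0=1,\qquad c_1=\eta,\qquad c_{r+1}=(1+\rho)\eta c_r-\rho c_{r-1}.\tag{12}$$
By Step 2 we know, for $m\le3$, the numbers
$$y_m=e^{\gamma m}Ef(|G(0)|)f(|G(m)|)=\sum_rc_r\frac{(\gamma m)^r}{r!}.$$
If $\lambda_\pm$ are the roots of $\lambda^2-(1+\rho)\eta\lambda+\rho$, then
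$$y_m=e^{\gamma m\lambda_+}+(\eta-\lambda_+)\frac{e^{\gamma m\lambda_+}-e^{\gamma m\lambda_-}}{\lambda_+-\lambda_-},\tag{13}$$
with the usual limit at a double root. Hence $y_m$ obeys a second-order recursion with characteristic roots $e^{\gamma\lambda_\pm}$, and
$$y_1y_3-y_2^2=e^{\gamma(1+\rho)\eta}(y_2-y_1^2).$$
If $y_2\ne y_1^2$, this expresses $\rho$ smoothly in terms of known quantities.

If $y_2=y_1^2$, then $y_1$ is a characteristic root. By (13), one of two cases holds.

- The number $\eta$ is one of $\lambda_\pm$. Then $\rho=0$ and $y_1=e^{\gamma\eta}$. Differentiating (12) gives $\partial_\rho c_{r+1}=\eta\,\partial_\rho c_r-(1-\eta^2)\eta^{r-1}$, so $\partial_\rho y_1<0$.
- The roots are $(1+\rho)\eta/2\pm i\omega$, with $\gamma\omega$ a positive multiple of $\pi$. Then $|y_1|=e^{\gamma(1+\rho)\eta/2}<e^{\gamma\eta}$. From $\omega^2=\rho-(1+\rho)^2\eta^2/4$ we get $\partial_\rho\omega>0$, and
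$$\frac{\partial_\rho y_1}{y_1}=\frac{\gamma\eta}2\Big(1+\frac{1-\rho}{\omega}\,\partial_\rho\omega\Big)>0.$$

The value of $|y_1|$ distinguishes the two cases and determines $\rho$ in each, and $\partial_\rho y_1\ne0$. This proves injectivity of the law and of its differential.

*Step 4: the limit theorem.* Discard the states $(1,\text{empty})$ and $(0,\text{complete})$, which no transition produces. If $G(0)$ is empty, we may set $W(0)=0$ without changing the law of $Y$. Every candidate has positive selection probability, so the remaining chain is irreducible. Its unit-time transition probabilities are positive and analytic in $\Gamma$. Its stationary law is therefore analytic, which gives (C2).

For (C3) we give a direct version of the criterion of Douc (2005). Let $F_M$ be the empirical frequency of a given pattern of four consecutive observed edge counts. Under stationarity, $E_\Gamma F_M$ does not depend on $M$, and $\operatorname{Var}F_M=O(1/M)$. With $\bar p_\Gamma$ the stationary likelihood,
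$$u^\top\nabla E_\Gamma F_M=\operatorname{Cov}\big(F_M,\ u^\top\nabla\log\bar p_\Gamma(Y)\big).$$
If $u^\top\mathcal L_0u=0$, the right side tends to zero by the Cauchy–Schwarz inequality. This holds for every pattern, so injectivity of the differential forces $u=0$.

Finally, we use the following case of Douc et al. (2004, Theorems 1 and 4 and Section 7). Consider an HMM with finite state and observation spaces, a compact parameter set, and positive, twice continuously differentiable transition and emission probabilities. Suppose that the stationary observation law identifies the parameter, the true value is interior, and $\mathcal L_0$ is nonsingular. Then, from any initial state, the MLE conditional on that state is strongly consistent and asymptotically normal with covariance $\mathcal L_0^{-1}$. We have verified all these hypotheses. ∎
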